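\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks[4]

\title[Delocalization in random principal submatrices]{A random walk criterion for delocalization in random principal submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be an $n\times n$ orthogonal projection with constant diagonal, and take a random principal submatrix, with the relative rank and relative size bounded away from $0$ and $1$. Suppose the random walk with transition probabilities proportional to $\abs{P_{ij}}^2$, killed at rate $\eta$, has Green function at most $(\log n)^{-50}$. It is shown that, away from the edges and center of the spectrum, the submatrix then follows the spectral law of a Haar compression down to scale $\eta$, and its eigenvectors have entries $O(\sqrt{\eta})$. For explicit band projections this gives complete delocalization, up to logarithms, with polylogarithmically many entries per row in dimensions two and higher, and with bandwidth $\sqrt{n}$ times a power of $\log n$ in dimension one. A version for general Hermitian matrices holds under hypotheses on a single resolvent. The proof treats the exposure of the random subset as an approximate Gaussian elimination on an electrical network.
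\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

For an $n\times n$ Hermitian matrix $T$ and a set $S\subseteq[n]=\{1,\dots,n\}$, write $T_S$ for the principal submatrix indexed by $S$, and $\mu_S$ for the uniform probability measure on its eigenvalues. Chatterjee and Ledoux \cite{CL} proved that $\mu_S$ concentrates when $S$ is random. E.~Meckes and M.~Meckes \cite{MM} proved the corresponding fact for the compression to a Haar distributed subspace, and compared the two theorems while setting aside the difference between the two kinds of subspace.

This paper asks when, and down to which spectral scale, a random coordinate subspace behaves like a Haar subspace. If $T$ is sparse and has a geometry, then passing to $T_S$ is site percolation, and the obstacle at fine scales is Anderson localization. The theorem below rules this obstacle out whenever a certain random walk is sufficiently transient. The quantity $\cR(\eta)$, the measure $\nu$ and the set $B_c$ are defined after the statement.

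\begin{thm}\label{T:main}
For all $c\in(0,1/2)$ and $D>0$ there is a constant $C$ such that the following holds for $n\ge C$. Let $P$ be a real or complex $n\times n$ orthogonal projection with all diagonal entries equal to $\gamma$, and let $S$ be a uniformly random subset of $[n]$ of size $k=\alpha n$, where $\alpha,\gamma\in[c,1-c]$. Suppose that $0<\eta\le 1/C$ and
\begin{equation}\label{E:criterion}
\cR(\eta)\le(\log n)^{-50}.
\end{equation}
Then with probability at least $1-n^{-D}$,
\begin{equation}\label{E:local}
\max_{i,j\in S}\big\lvert (P_S-z)^{-1}_{ij}-m_\nu(z)\delta_{ij}\big\rvert
\le C(\log n)^7\sqrt{\cR(\eta)}
\end{equation}
for every $z=E+i\eta$ with $E\in B_c$;
\begin{equation}\label{E:interval}
\abs{\mu_S(J)-\nu(J)}\le C(\log n)^7\sqrt{\cR(\eta)}\,\abs{J}+C\eta\log n
\end{equation}
for every interval $J\subseteq B_c$; and
\begin{equation}\label{E:deloc}
\norm{\psi}_\infty^2\le C\eta
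\end{equation}
for every unit eigenvector $\psi$ of $P_S$ with eigenvalue in $B_c$.
\end{thm}

Since $P^2=P$, the matrix $Q$ with $Q_{ii}=0$ and $Q_{ij}=\abs{P_{ij}}^2/(\gamma(1-\gamma))$ for $i\ne j$ is symmetric and stochastic. The quantity
\[
\cR(\eta)=\max_{i,j}\sum_{t\ge1}(1-\eta)^t(Q^t)_{ij}
\]
is the largest expected number of visits to a site, at positive times, by the corresponding walk killed at rate $\eta$. Put $E_0=\alpha+\gamma-2\alpha\gamma$ and $\sigma=\sqrt{\alpha(1-\alpha)\gamma(1-\gamma)}$. Wachter's law $\nu$ \cite{Wachter} is the limiting spectral distribution of a Haar compression of $P$. It has density
\[
\frac{\sqrt{4\sigma^2-(x-E_0)^2}}{2\pi\alpha x(1-x)}\qquad(\abs{x-E_0}<2\sigma)
\]
and possibly atoms at $0$ and $1$, and $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$. Finally,
\[
B_c=\Big\{E: c\le\frac{\abs{E-E_0}}{2\sigma}\le1-c\Big\}.
\]
If the least eigenvalue of $Q$ is at least $-1+c$, the theorem remains true with the lower bound in this definition dropped.

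No further structure is required of $P$. Here is an example with a finite dimensional geometry. Let $\tau$ be the cyclic shift on $\C^K$, $K\ge2$, let $F$ be the unitary Fourier matrix of order $W$, and let $\Pi_\pm=\frac12\big(\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\big)$. Set
\begin{equation}\label{E:band}
U=(\Pi_+\otimes I+\Pi_-\otimes\tau)^{\otimes d}\otimes F,
\qquad
P=\frac12\begin{pmatrix}I&U\\U^*&I\end{pmatrix}.
\end{equation}
Then $U$ is unitary, and $P$ is a projection of order $n=2(2K)^dW$ with $\gamma=1/2$. It is a deterministic band matrix over the torus $(\mathbb{Z}/K\mathbb{Z})^d$, with $2^dW$ nonzero off-diagonal entries in each row.

\begin{cor}\label{T:band}
Let $P$ be given by \eqref{E:band}, and let $S$ be as in Theorem \ref{T:main}. There is $C=C(c,D,d)$ such that for $n\ge C$, with probability at least $1-n^{-D}$, every unit eigenvector $\psi$ of $P_S$ with eigenvalue in $B_c$ satisfies
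\[
\norm{\psi}_\infty^2\le
\begin{cases}
C(\log n)^{102}\,(n^{-1}+W^{-2})&\text{if }d=1,\\
C(\log n)^{51}\,n^{-1}&\text{if }d\ge2\text{ and }W\ge(\log n)^{52}.
\end{cases}
\]
\end{cor}

Both results come from a theorem about a general Hermitian matrix $T$. Given $\alpha$ and a point $\omega$ of the upper half plane, put $\beta=\sqrt{(1-\alpha)/\alpha}$ and
\begin{gather*}
M=(T-\omega)^{-1},\qquad m=\frac1n\tr M,\qquad Y^0=\beta\Big(\frac Mm-I\Big),\\
z=\omega+\frac{1-\alpha}{m},\qquad \kappa=\frac{\im z}{\alpha\im\omega}.
\end{gather*}
Every $z$ in the upper half plane arises in this way, and $m/\alpha$ is the Stieltjes transform at $z$ of the free compression of the spectral distribution of $T$ \cite{NS,BB}. This is the law that describes large Haar compressions, and for a projection it is $\nu$. Let $\Delta$ be the Laplacian of the network with conductances $\abs{Y^0_{ij}}^2$, that is, $(\Delta f)_i=\sum_j\abs{Y^0_{ij}}^2(f_i-f_j)$. For $\kappa>0$ define
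\[
\Theta=(\Delta+\kappa I)^{-1},\qquad
\Psi^2=\max_{i\ne j}\Theta_{ij}+\max_i\abs{Y^0_{ii}}^2.
\]
Below, $\circ$ is the entrywise product, $X^\top$ is the transpose, and $\re X=(X+X^*)/2$.

\begin{thm}\label{T:general}
For all $c\in(0,1/2)$ and $D>0$ there is a constant $C$ such that the following holds for $n\ge C$. Let $S$ be a uniformly random subset of $[n]$ of size $k=\alpha n$, with $\alpha\in[c,1-c]$. Assume that
\begin{enumerate}
\item[(a)] $\abs{m}\im\omega\ge c$ and $0<\kappa\le1/2$;
\item[(b)] $\abs{Y^0_{ij}}=\abs{Y^0_{ji}}$ for all $i,j$ (as is automatic for real $T$);
\item[(c)] $\re\big(Y^0\circ(Y^0)^\top\big)\le(1-c)I$.
\end{enumerate}
If $\Psi\le(\log n)^{-25}$, then with probability at least $1-n^{-D}$,
\[
\max_{i,j\in S}\Big\lvert (T_S-z)^{-1}_{ij}-\frac m\alpha\delta_{ij}\Big\rvert
\le C\abs{m}(\log n)^7\Psi.
\]
\end{thm}

The proof reveals the sites in random order. Revealing one site changes the squared moduli of the resolvent entries, up to a nearly centered error, exactly as eliminating a vertex changes the conductances of a network. The errors are summed by the matrix martingale method that Kyng and Sachdeva \cite{KS} devised for fast Laplacian solvers. Section \ref{S:discussion} compares the results with earlier work.

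\section{Proof of Theorem \ref{T:general}}\label{S:proof}

In this section $n$ is large, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $c$ and $D$. Unmarked norms are Euclidean or operator norms. Put $L=\log n$ and $\Lambda=L^7\Psi$, so that
\begin{equation}\label{E:small}
L^2\Lambda^3\le\Psi^2,\qquad L\Lambda^2\le\Psi,\qquad L^2\Lambda\le L^{-16}.
\end{equation}
It is enough to treat the set $S$ that contains each site independently with probability $\alpha$. Indeed, this set has size $k$ with probability at least $1/(n+1)$, and $D$ is arbitrary. Let $\xi_l=\beta$ if $l\in S$ and $\xi_l=-1/\beta$ otherwise. These variables are bounded, with mean $0$ and variance $1$.

For a set $A\subseteq[n]$ of unexposed sites, let $G^A$ be the $A\times A$ block of
\[
\mathbf G=\big(T_{A\cup S}-\omega1_A-z1_{S\setminus A}\big)^{-1},
\]
where $1_A$ is the coordinate projection, and let $Y=Y^A=\beta(G^A/m-I)$. This matrix depends on $S$ only through $S\setminus A$, and $Y^{[n]}=Y^0$. Write $x_i=Y_{ii}$.

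A superscript $+$ will denote the value of a quantity after one more site $l\in A$ is exposed. Exposing $l$ either deletes a row and column or adds $\omega-z=-(1-\alpha)/m$ to a diagonal entry. In both cases the rank one update formula for the inverse gives
\begin{equation}\label{E:step}
Y^+_{ij}=Y_{ij}+\theta Y_{il}Y_{lj}\quad(i,j\in A\setminus\{l\}),
\qquad\theta=\frac{\xi_l}{1-\xi_lx_l}.
\end{equation}

From $\im\mathbf G=\mathbf G^*(\im\omega\,1_A+\im z\,1_{S\setminus A})\mathbf G$ one gets $\im G^A\ge\im\omega\,(G^A)^*G^A$. Hence $I+2i\im\omega\,G^A$ is a contraction, and it is unitary when $A=[n]$. Put
\[
a=\beta+\frac{\beta}{2im\im\omega},\qquad\rho=\frac{\beta}{2\abs{m}\im\omega},
\qquad Z=Y+aI.
\]
Then $Z/\rho$ is a unimodular multiple of that contraction. Using (a) and $\im(1/m)=(\im z-\im\omega)/(1-\alpha)$,
\begin{equation}\label{E:contraction}
\norm{Z}\le\rho\lesssim1,\qquad\rho^2-\abs{a}^2=1-\kappa,\qquad\norm{Y}\lesssim1.
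\end{equation}

Two matrices indexed by $A$ will be followed:
\[
\cL=(\rho^2+\kappa)I-Z\circ\overline Z,\qquad H=I-Y\circ Y^\top.
\]
Thus $\cL_{ij}=-\abs{Y_{ij}}^2$ for $i\ne j$, and $\cL_{ii}=1+O(\abs{x_i})$. Denote the initial values by $\cL_0$ and $H_0$. By unitarity $\cL_0=\Delta+\kappa I=\Theta^{-1}$. This matrix is symmetric and positive definite by (b), and $\Theta$ has nonnegative entries. The identity
\[
(\cL_0)_{ii}\Theta_{ij}=\delta_{ij}+\sum_{h\ne i}\abs{Y^0_{ih}}^2\Theta_{hj},
\]
used first with $i=j$ and then with only the term $h=j$ retained, shows that
\begin{equation}\label{E:initial}
\Theta_{ii}=1+O(\Psi),\qquad\max_{i,j}\abs{Y^0_{ij}}\lesssim\Psi.
\end{equation}

Start with $A=[n]$, and repeatedly expose a uniformly random $l\in A$, chosen independently of $S$, until two sites remain. At a given stage put $N=\abs{A}$. Let $\E$ denote expectation over $l$ and $\xi_l$ given the past, and $\E_\xi$ expectation over $\xi_l$ alone.

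For a matrix $X$ indexed by $A$, let $X/l$ be the Schur complement, with entries $X_{ij}-X_{il}X_{lj}/X_{ll}$ for $i,j\ne l$. The errors in one step of elimination are
\[
\cE=\cL^+-\cL/l,\qquad\cF=H^+-H/l.
\]
Extend them by zero to $n\times n$ matrices, and let $\cE_\Sigma$ and $\cF_\Sigma$ be their sums over the steps already taken. Call a stage \emph{good} if all earlier stages are good and, for all $i,j\in A$,
\begin{gather}
\norm{\Theta^{1/2}\cE_\Sigma\Theta^{1/2}}+\norm{\cF_\Sigma}\le L^2\Lambda,\label{E:G1}\\
\sum_{h\in A}\big(\abs{Y_{hj}}^4+\abs{Y_{jh}}^4\big)\le L^2\Psi^2,\label{E:G2}\\
\abs{x_i}\le L^5\Psi,\qquad\abs{Y_{ij}}\le\Lambda.\label{E:G3}
\end{gather}
The initial stage is good by \eqref{E:contraction} and \eqref{E:initial}. At a good stage the pivots $\cL_{ll}$ and $H_{ll}$ are $1+O(\Lambda)$, and
\begin{equation}\label{E:theta}
\abs{\theta}\lesssim1,\qquad\E_\xi\theta=x_l+O(\abs{x_l}^2),\qquad\E_\xi\theta^2=1+O(\abs{x_l}).
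\end{equation}
Moreover, $s_{ij}=\abs{Y_{ij}}+\abs{Y_{ji}}$ satisfies
\begin{equation}\label{E:s}
s_{ij}\lesssim\Lambda,\qquad\sum_js_{ij}^2\lesssim1,\qquad\sum_js_{ij}^4\lesssim L^2\Psi^2.
\end{equation}

Say that a scalar, or a square matrix of order at most $n$, determined by one step is an \emph{increment of size $b$} if, calling it $X$,
\[
\norm{X}\le b,\qquad\norm{\E X}\le\frac bN,\qquad
\norm{\E X^*X},\ \norm{\E XX^*}\le\frac{b^2}N.
\]

\begin{lemma}\label{T:Freedman}
For a sequence of increments of deterministic size $b$ and any fixed $D'$, with probability at least $1-n^{-D'}$ all partial sums have norm at most $C(D')Lb$.
\end{lemma}

\begin{proof}
Tropp's matrix Freedman inequality \cite[Corollary 1.3]{Tropp} concerns a martingale of matrices of order at most $n$, starting at zero, whose differences have norm at most $R$ and whose two predictable quadratic variations have norm at most $V$. It states that the norm ever reaches $t$ with probability at most $2n\exp(-t^2/(2V+2Rt/3))$. Apply it to the centered increments with $R=2b$ and $V=Lb^2$. The conditional means contribute at most $Lb$.
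\end{proof}

The first task is to see what \eqref{E:G1} says about the current stage.

\begin{lemma}\label{T:comparison}
At a good stage, for $f\in\R^n$ with restriction $f_A$, and for $y\in[0,\infty)^A$,
\begin{gather}
f_A^\top\cL f_A\lesssim f^\top\cL_0f,\label{E:energy}\\
\sum_{i,j\in A}\abs{Y_{ij}}^2y_iy_j\lesssim L^2\Lambda\norm{y}^2+\Psi^2\norm{y}_1^2,\label{E:Nash}\\
\norm{H^{-1}}\lesssim1,\qquad\norm{H^{-1}}_{\infty\to\infty}\lesssim L.\label{E:stability}
\end{gather}
\end{lemma}

\begin{proof}
Every $g\in\R^A$ has an extension $\tilde g\in\R^n$ for which $(\cL_0+\cE_\Sigma)\tilde g$ equals $\cL g$ on $A$ and vanishes elsewhere. This follows by induction on the steps. Given $g$ on $A\setminus\{l\}$, choose $g_l$ so that $(\cL g)_l=0$, extend by the inductive hypothesis, and use that $\cE$ is supported on $(A\setminus\{l\})^2$. The same holds for $H$ and $\cF$, with complex vectors.

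Put $\eps=L^2\Lambda$ and $\norm{f}_0^2=f^\top\cL_0f$. For any extension $f$ of $g$,
\[
g^\top\cL g=\tilde g^\top(\cL_0+\cE_\Sigma)\tilde g=f^\top(\cL_0+\cE_\Sigma)\tilde g.
\]
By \eqref{E:G1},
\[
(1-\eps)\norm{\tilde g}_0^2\le g^\top\cL g\le(1+\eps)\norm{f}_0\norm{\tilde g}_0,
\]
which implies \eqref{E:energy}.

Next take $g=y$, and regard $y$ also as a vector in $\R^n$ vanishing off $A$. Expanding $\norm{\tilde y-\Theta y}_0^2\ge0$ and using \eqref{E:initial},
\[
\norm{\tilde y}_0^2\ge2\norm{y}^2-y^\top\Theta y\ge(1-O(\Psi))\norm{y}^2-\Psi^2\norm{y}_1^2.
\]
The left side of \eqref{E:Nash} is $(1+O(\Lambda))\norm{y}^2-y^\top\cL y$, so \eqref{E:Nash} follows.

Finally, by (c) and \eqref{E:G1}, $\re g^*Hg=\re\tilde g^*(H_0+\cF_\Sigma)\tilde g\ge\frac c2\norm{g}^2$. This bounds $\norm{H^{-1}}$. By \eqref{E:contraction}, each row and column of $Y$ has squared norm at most $1+O(\Lambda)$. So the absolute row and column sums of $Y\circ Y^\top$ are at most $1+O(\Lambda)$, and in particular $\norm{H}\lesssim1$. There are therefore constants $t,c'\in(0,1)$ with
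\[
\norm{I-tH}\le1-c',\qquad\norm{I-tH}_{\infty\to\infty}\le1+O(\Lambda).
\]
In $H^{-1}=t\sum_{j\ge0}(I-tH)^j$, the $j$th term has $\infty\to\infty$ norm at most $\min\{(1+O(\Lambda))^j,\sqrt n(1-c')^j\}$. These bounds sum to $O(L)$.
\end{proof}

The next lemma is the main step. Although $\norm{\Theta}=1/\kappa$ may be nearly as large as $n$, unitarity forces the error $\cE$ to be small on slowly varying vectors, which are the ones that $\Theta$ amplifies.

\begin{lemma}\label{T:elimination}
At a good stage, $\cF$ and $\Theta^{1/2}\cE\Theta^{1/2}$ are increments of size $O(\Lambda)$.
\end{lemma}

\begin{proof}
For $i\in A\setminus\{l\}$ write $u_i=Y_{il}$ and $v_i=Y_{li}$, and let
\[
o_l(f)^2=\sum_{i\in A\setminus\{l\}}s_{il}^2\abs{f_i}^2.
\]
By \eqref{E:step},
\begin{equation}\label{E:F}
\cF_{ij}=-\theta\,(v_iY_{ij}u_j+u_iY_{ji}v_j)+\theta'u_iv_iu_jv_j,
\qquad\theta'=\frac1{1-x_l^2}-\theta^2.
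\end{equation}
Both $\theta$ and $\theta'$ are bounded and have $\E_\xi$-mean $O(\Lambda)$. Since $\norm{Y}\lesssim1$,
\[
\abs{f^\top\cF g}\lesssim o_l(f)o_l(g),\qquad
\abs{\E_\xi f^\top\cF g}\lesssim\Lambda\,o_l(f)o_l(g).
\]
Now $o_l(f)\lesssim\Lambda\norm{f}$ and $\sum_lo_l(f)^2\lesssim\norm{f}^2$. Hence $\norm{\cF}\lesssim\Lambda^2$ and $\norm{\E\cF}\lesssim\Lambda/N$. Also $\norm{\cF g}^2+\norm{\cF^*g}^2\lesssim\Lambda^2o_l(g)^2$, which averages to $O(\Lambda^2\norm{g}^2/N)$. This proves the claim for $\cF$.

For $\cE$, dilate the contraction $Z/\rho$ to a unitary matrix $\hat Z/\rho$ indexed by a finite set $\hat A$, consisting of $A$ and some new indices. Extend $u$ and $v$ to $\hat A\setminus\{l\}$ by $u_i=\hat Z_{il}$ and $v_i=\hat Z_{li}$. Their squared norms both equal
\[
p=\rho^2-\abs{Z_{ll}}^2=\cL_{ll}-\kappa\ge1/4.
\]
On $\hat A\setminus\{l\}$ define $V_{ij}=\hat Z_{ij}+\overline{Z_{ll}}\,u_iv_j/p$, so that $\norm{V}\le2\rho$. Orthogonality of the rows of $\hat Z$, and of its columns, gives
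\begin{equation}\label{E:cancel}
\sum_j\overline{V_{ij}}\,v_j=0,\qquad\sum_iu_i\overline{V_{ij}}=0.
\end{equation}
For $i,j\in A\setminus\{l\}$, expanding $\abs{Z_{ij}+\theta u_iv_j}^2$ yields
\begin{equation}\label{E:E}
\cE_{ij}=-2\re\big(\theta u_i\overline{V_{ij}}v_j\big)+\chi\abs{u_i}^2\abs{v_j}^2,
\qquad
\chi=\frac1{\cL_{ll}}-\abs{\theta}^2+\frac{2\re(\theta Z_{ll})}{p}.
\end{equation}
Because $1+\theta Z_{ll}=(1+\xi_la)/(1-\xi_lx_l)$,
\[
p\chi=\frac{\abs{1+\xi_la}^2-\rho^2\xi_l^2}{\abs{1-\xi_lx_l}^2}-\frac{\kappa}{\cL_{ll}}.
\]
The first numerator vanishes when $\xi_l=-1/\beta$, since $\abs{a-\beta}=\rho$. It has mean $\kappa$ by \eqref{E:contraction}, so its other value is $\kappa/\alpha$. Thus
\begin{equation}\label{E:chi}
\abs{\chi}\lesssim\kappa,\qquad\abs{\E_\xi\chi}\lesssim\kappa\Lambda.
\end{equation}

Given $f\in\R^n$, set $f_i=0$ at the new indices, and define the energy at $l$ by
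\[
e_l(f)^2=\kappa f_l^2+\sum_{i\in\hat A}\big(\abs{\hat Z_{il}}^2+\abs{\hat Z_{li}}^2\big)(f_i-f_l)^2.
\]
The rows and columns of $(\abs{\hat Z_{ij}}^2)$ sum to $\rho^2$. Together with \eqref{E:energy} this gives
\begin{equation}\label{E:stars}
\sum_{l\in A}e_l(f)^2\le4f_A^\top\cL f_A\lesssim f^\top\cL_0f.
\end{equation}
Next let $\Omega$ be the $n\times n$ diagonal matrix with entries $s_{il}$ for $i\in A\setminus\{l\}$ and zeros elsewhere. The diagonal part of $\Omega\Theta\Omega$ has norm $O(\Lambda^2)$. Its off-diagonal part has Hilbert--Schmidt norm at most $\Psi^2\sum_is_{il}^2\lesssim\Psi^2$. Therefore
\begin{equation}\label{E:leverage}
o_l(f)^2=\norm{\Omega f}^2\le\norm{\Omega\Theta\Omega}\,f^\top\cL_0f\lesssim\Lambda^2f^\top\cL_0f.
\end{equation}

By \eqref{E:cancel}, the sum $\sum_{i,j\in\hat A\setminus\{l\}}f_iu_i\overline{V_{ij}}v_jg_j$ does not change if $f$ is replaced by $f-f_l$, or $g$ by $g-g_l$. Also $\sqrt\kappa\,o_l(f)\lesssim e_l(f)$. So \eqref{E:theta}, \eqref{E:E} and \eqref{E:chi} imply
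\begin{align*}
\abs{f^\top\cE g}&\lesssim\min\{o_l(f),e_l(f)\}\,\min\{o_l(g),e_l(g)\},\\
\abs{\E_\xi f^\top\cE g}&\lesssim\Lambda\,e_l(f)e_l(g).
\end{align*}
Let $X=\Theta^{1/2}\cE\Theta^{1/2}$, a real matrix. The first bound and \eqref{E:leverage} give $\norm{X}\lesssim\Lambda^2$ and
\[
\norm{Xh}^2+\norm{X^\top h}^2\lesssim\Lambda^2e_l(\Theta^{1/2}h)^2\qquad(h\in\R^n).
\]
By \eqref{E:stars} the right side averages to $O(\Lambda^2\norm{h}^2/N)$. The second bound, \eqref{E:stars} and the Cauchy--Schwarz inequality give $\norm{\E X}\lesssim\Lambda/N$.
\end{proof}

The inequality \eqref{E:Nash} now prevents the rows and columns of $Y$ from concentrating.

\begin{lemma}\label{T:fourth}
At a good stage, for each $j\in A$ there is a real increment $X$ of size $O(\Psi^2)$ such that, whenever $l\ne j$,
\[
\sum_{i\in A\setminus\{l\}}\abs{Y^+_{ij}}^4\le\sum_{i\in A}\abs{Y_{ij}}^4+X.
\]
The same is true for rows.
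\end{lemma}

\begin{proof}
Put $y_i=\abs{Y_{ij}}^2$ and $h_l=\sum_iy_i\overline{Y_{ij}}Y_{il}$. Then $\norm{y}_1\lesssim1$, $\norm{y}^2\lesssim\Lambda^2$ and $\norm{h}\lesssim\Lambda^2$. Expanding the fourth power in \eqref{E:step} shows that, for a suitable constant $C_1$, one may take
\[
X=4\re(\theta h_lY_{lj})+C_1y_l\sum_{i\in A}\big(y_i\abs{Y_{il}}^2+y_l\abs{Y_{il}}^4\big).
\]
Define $X$ by this formula for $l=j$ as well. Since $\abs{X}\lesssim\Lambda\abs{h_l}+\Lambda^3\abs{Y_{lj}}$, we have $\abs{X}\lesssim\Lambda^3$ and $\E X^2\lesssim\Lambda^6/N$. By \eqref{E:theta} and \eqref{E:Nash},
\[
N\abs{\E X}\lesssim\Lambda^3+\sum_{i,l}\abs{Y_{il}}^2y_iy_l+\Lambda^4\lesssim L^2\Lambda^3+\Psi^2.
\]
Now use \eqref{E:small}. For rows, replace $Y$ by $Y^\top$.
\end{proof}

The diagonal $x$ needs separate treatment, since its drift is linear in $x$ to leading order. Passing to $w=H^{-1}x$ removes that term.

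\begin{lemma}\label{T:diagonal}
At a good stage $H^+$ is invertible, and for each $i\in A$ there is an increment of size $O(L^3\Psi)$ which equals $w^+_i-w_i$ whenever $l\ne i$.
\end{lemma}

\begin{proof}
The inverse of $H/l$ is a submatrix of $H^{-1}$, and $\norm{\cF}\lesssim\Lambda^2$. Hence $\norm{(H^+)^{-1}}\lesssim1$. Let a prime denote restriction to $A\setminus\{l\}$, and let $u,v$ be as in \eqref{E:F}. Eliminating $w_l$ from $Hw=x$ gives
\[
(H/l)w'=x'+\frac{x_l}{1-x_l^2}\,u\circ v,
\]
whereas $H^+w^+=x^+=x'+\theta\,u\circ v$. So $\zeta=w^+-w'$ satisfies
\[
H^+\zeta=r,\qquad(H/l)\zeta=r-\cF\zeta,\qquad\text{where }
r=\Big(\theta-\frac{x_l}{1-x_l^2}\Big)u\circ v-\cF w'.
\]
Extend $r$ and $\cF\zeta$ by zero at $l$, and set $X=H^{-1}(r-\cF\zeta)\in\C^A$. Then $X_i=\zeta_i$ for $i\ne l$. It remains to bound the size of $X_i$. Below, $\max_\xi$ is the maximum over the two values of $\xi_l$.

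By \eqref{E:stability}, $\norm{w}_\infty\lesssim L\Lambda$, so $\Gamma=Y\operatorname{diag}(w)Y$ has norm $O(L\Lambda)$. From \eqref{E:F} and \eqref{E:theta},
\[
\abs{r_i}\lesssim s_{il}^2+t_{il},\qquad
\abs{\E_\xi r_i}\lesssim\Lambda^2s_{il}^2+\Lambda t_{il},
\]
where $t_{il}=s_{il}(\abs{\Gamma_{il}}+\abs{\Gamma_{li}}+L\Lambda s_{il})$. The rows of the symmetric matrix $(t_{il})$ have $\ell^1$ norm $O(L\Lambda)$ and $\ell^2$ norm $O(L\Lambda^2)$. By \eqref{E:small} and \eqref{E:s},
\begin{equation}\label{E:r}
\norm{\zeta}\lesssim\norm{r}\lesssim L\Psi,\qquad
\sum_l\max_\xi\abs{r_i}^2\lesssim L^2\Psi^2,\qquad
\sum_l\abs{\E_\xi r_i}\lesssim\Psi.
\end{equation}
Formula \eqref{E:F} gives $\abs{\cF_{ij}}\lesssim s_{il}s_{jl}$, so $\abs{(\cF\zeta)_i}\lesssim L\Psi s_{il}$. Minkowski's inequality, \eqref{E:r} and \eqref{E:stability} now show that
\begin{equation}\label{E:X}
\sum_l\max_\xi\abs{X_i}^2\lesssim L^4\Psi^2\qquad(i\in A).
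\end{equation}
This bounds $\abs{X_i}$ and $\E\abs{X_i}^2$ as required.

For the mean, use instead the bound $\abs{\cF_{ij}}\lesssim(s_{ij}^2+s_{il}^2)s_{jl}$. It gives
\begin{align*}
\sum_l\max_\xi\abs{(\cF\zeta)_i}
&\lesssim\sum_js_{ij}^2\sum_{l\ne j}s_{jl}\max_\xi\abs{\zeta_j}
+\sum_ls_{il}^2\sum_{j\ne l}s_{jl}\max_\xi\abs{\zeta_j}\\
&\lesssim L^2\Psi.
\end{align*}
Here the inner sums were estimated by the Cauchy--Schwarz inequality, with \eqref{E:X} for the first and \eqref{E:r} for the second. By \eqref{E:r} and \eqref{E:stability} once more, $N\abs{\E X_i}\lesssim L^3\Psi$.
\end{proof}

The last increment needed is the one in \eqref{E:step}. At a good stage, for any $i,j\in A$, the variable $X=\theta Y_{il}Y_{lj}$ satisfies $\abs{X}\lesssim\Lambda^2$. By \eqref{E:G2}, $\E\abs{X}^2\lesssim L^2\Psi^2/N$, and by \eqref{E:G3} and \eqref{E:theta}, $\abs{\E X}\lesssim L^5\Psi/N$. So it has size $O(L^5\Psi)$.

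Apply Lemma \ref{T:Freedman} to these increments and to those of Lemmas \ref{T:elimination}--\ref{T:diagonal}. An increment is replaced by zero if its step starts from a stage that is not good, or if one of its indices has already been exposed. There are $O(n^2)$ sequences, so for any fixed $D'$ all the resulting bounds hold together with probability at least $1-n^{-D'}$.

Initially the fourth power sums are $O(\Psi^2)$, the entries of $Y$ are $O(\Psi)$, and $\norm{w}_\infty\lesssim L\Psi$. Thus, on this event, any stage whose predecessors are good satisfies
\begin{gather*}
\norm{\Theta^{1/2}\cE_\Sigma\Theta^{1/2}}+\norm{\cF_\Sigma}\lesssim L\Lambda,\qquad
\sum_h\big(\abs{Y_{hj}}^4+\abs{Y_{jh}}^4\big)\lesssim L\Psi^2,\\
\norm{x}_\infty\lesssim\norm{w}_\infty\lesssim L^4\Psi,\qquad
\abs{Y_{ij}}\lesssim L^6\Psi.
\end{gather*}
The bound on $x=Hw$ uses $\norm{H}_{\infty\to\infty}\lesssim1$, which holds at every stage by \eqref{E:contraction}. Each estimate improves on the corresponding one in \eqref{E:G1}--\eqref{E:G3} by a factor of order $L$. By induction, every stage is good.

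The final pair of sites is uniformly distributed and independent of $S$. Consequently
\[
\sum_{\abs{A}=2}\mathbb{P}\Big[\max_{i,j\in A}\abs{Y^A_{ij}}>\Lambda\Big]\le\binom n2n^{-D'}.
\]
Outside these events, for each pair $A\subseteq S$ the $A\times A$ block of $(T_S-z)^{-1}$ is
\[
\Big(I-\frac{1-\alpha}{m}G^A\Big)^{-1}G^A=\frac m\alpha\big(I+O(\Lambda)\big).
\]
Taking $D'$ large completes the proof. \qed

\section{Proofs of Theorem \ref{T:main} and Corollary \ref{T:band}}\label{S:projections}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $z=E+i\eta$ with $E=E_0+2\sigma\cos\varphi\in B_{c/2}$ and $0<\varphi<\pi$. Write $z=E_0+\sigma(q+q^{-1})$ with $\abs{q}<1$. For small $\eta$ we have $q=e^{-i\varphi}+O(\eta)$. Take $T=P$ and $\omega=1-\gamma+\sigma/(\alpha q)$. Computing on the two eigenspaces of $P$,
\[
m=\frac{\omega-1+\gamma}{\omega(1-\omega)},\quad
\omega+\frac{1-\alpha}m=z,\quad
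Y^0=\frac{q\,(P-\gamma I)}{\sqrt{\gamma(1-\gamma)}},\quad
\kappa=1-\abs{q}^2.
\]
Both $\im\omega$ and $\abs{m}$ are of order one. Since $\eta=\sigma\kappa\abs{\im q}/\abs{q}^2$ and $\sigma\le1/4$, we have $\eta\le\kappa\lesssim\eta$. So (a) and (b) hold, with a smaller constant in place of $c$.

Next, $\re(Y^0\circ(Y^0)^\top)=(\cos2\varphi+O(\eta))Q$ and $\norm{Q}=1$. On $B_{c/2}$ the number $\abs{\cos2\varphi}$ is bounded away from $1$, which gives (c). If $Q\ge(-1+c)I$, only an upper bound on $\cos2\varphi$ is needed, so the center may be included.

Finally, $Y^0$ has zero diagonal and $\Theta=(I-\abs{q}^2Q)^{-1}$, so $\Psi^2\le\cR(\eta)$. Theorem \ref{T:general} gives \eqref{E:local} at the point $z$. Averaging over $j$ shows that $\cR(\eta)\ge(1-\eta)/(n\eta)$, and so \eqref{E:criterion} forces $\eta\ge1/n$. The resolvent and $m_\nu$ are $\eta^{-2}$-Lipschitz in $E$. A union bound over a grid of mesh $n^{-3}$ therefore gives \eqref{E:local} on all of $B_{c/2}$.

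A unit eigenvector with eigenvalue $E$ satisfies $\abs{\psi_j}^2\le\eta\im(P_S-E-i\eta)^{-1}_{jj}$, which proves \eqref{E:deloc}. In the same way, $\mu_S$ and $\nu$ give mass $O(\eta)$ to every interval of length $\eta$ in $B_{c/2}$.

For an interval $J\subseteq B_c$, let $\phi$ be the convolution of its indicator with the Poisson kernel of width $\eta$. Integrating the imaginary part of the normalized trace in \eqref{E:local} over $J$ gives
\[
\Big\lvert\int\phi\,d(\mu_S-\nu)\Big\rvert\lesssim(\log n)^7\sqrt{\cR(\eta)}\,\abs{J}.
\]
At a point $x$, the function $\phi$ differs from the indicator by $O(\eta/(\eta+\operatorname{dist}(x,\partial J)))$. By the mass bound, this difference has integral $O(\eta\log n)$ against either measure. This proves \eqref{E:interval}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:band}]
The walk $Q$ alternates between the two halves of the index set. At each step it chooses a new internal label uniformly among $2^dW$ values. Independently, each of the $d$ torus coordinates stays put or moves one unit with equal probability, in a direction determined by the current half. After $t\ge1$ steps each coordinate is thus a shifted binomial variable modulo $K$, with atoms $O(t^{-1/2}+K^{-1})$. Allowing constants to depend on $d$,
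\[
(Q^t)_{ij}\lesssim\frac1{Wt^{d/2}}+\frac1n,\qquad
\cR(\eta)\lesssim\frac1{n\eta}+\frac1W\times
\begin{cases}\eta^{-1/2}&d=1,\\ \log(1/\eta)&d=2,\\ 1&d\ge3.\end{cases}
\]
For $d\ge2$, condition \eqref{E:criterion} holds with $\eta=(\log n)^{51}/n$. For $d=1$ take $\eta=(\log n)^{102}(n^{-1}+W^{-2})$. Either this is too large for Theorem \ref{T:main}, in which case the claim is trivial, or \eqref{E:criterion} holds. Now apply \eqref{E:deloc}.
\end{proof}

\section{Discussion}\label{S:discussion}

The theorems of \cite{CL} and \cite{MM} hold for every Hermitian matrix, but they do not resolve intervals containing fewer than about $\sqrt k$ eigenvalues. For coordinate subspaces some hypothesis is needed to do better, as diagonal matrices show. Agreement of the coordinate and Haar laws on the global scale was proved by Farrell \cite{Farrell} for random Fourier frames. Haikin, Zamir and Gavish \cite{HZG} conjectured it for deterministic frames, and Kunisky \cite{Kunisky} proved it when the off-diagonal entries of $P$ are at most $n^{-1/2+o(1)}$.

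Since $\cR(\eta)\le\eta^{-1}\max_{i,j}Q_{ij}$, that hypothesis and a constant diagonal already give the scale $n^{-1+o(1)}$ in Theorem \ref{T:main}. The main point of the theorem is that such a mean field assumption is unnecessary. The entries of $P$ may be as large as a negative power of $\log n$, and the walk may take a power of $n$ steps to mix.

The closest results outside the mean field setting concern band matrices with independent random entries. The comparison of squared resolvent entries with the Green function of a random walk appears there in the work of Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY}. Delocalization in dimension one for bandwidth $n^{1/2+\eps}$ is due to Yau and Yin \cite{YY} and, for general profiles and entry laws, to Erd\H{o}s and Riabov \cite{ER}. Drogin \cite{Drogin} proved localization on the scale $W^2$. In dimensions two and higher, delocalization was proved in \cite{D2,D3} for bandwidth at least a small power of $n$.

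Corollary \ref{T:band} reaches the same scale $W^2$ in dimension one, and needs only a power of $\log n$ in higher dimensions. Its randomness consists of a single bit at each site, and Theorem \ref{T:main} requires no lattice structure. The models are different, so neither set of results contains the other. The papers \cite{YY,ER,D2,D3} also prove quantum unique ergodicity and universality of local statistics, which are not addressed here.

Several ideas in the proof have earlier sources. Condition \eqref{E:criterion} is a form of Thouless's principle that states are extended while the dimensionless conductance is large \cite{Thouless}. Placing an effective complex potential at the unexposed sites is Soven's coherent potential approximation \cite{Soven}, whose connection with freeness was found by Neu and Speicher \cite{NeuS}. Resolvent martingales were used to prove local laws by von Soosten and Warzel \cite{vSW}. The random elimination order, the normalization by the initial Laplacian, and the summation of local energies in \eqref{E:stars} come from \cite{KS}, where the errors are produced by sampling edges. Here they are produced by interference. The new ingredients are the cancellation \eqref{E:cancel}, which makes that method applicable, and Lemmas \ref{T:fourth} and \ref{T:diagonal}, which turn its output back into entrywise bounds.

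The scale in Theorem \ref{T:main} cannot be improved in general by more than logarithms. Let $P$ be a direct sum of projections of order $W$, each with off-diagonal entries of constant modulus. Then $\cR(\eta)$ has order $1/(W\eta)$, while $P_S$ has a basis of eigenvectors each supported on at most $W$ sites.

Some restriction at the center is also necessary. If $P$ is built from any unitary matrix $U$ as in \eqref{E:band}, then $E_0=1/2$ is an eigenvalue of $P_S$ with multiplicity at least the difference between the numbers of sites selected in the two halves. This difference is typically of order $\sqrt n$, so \eqref{E:interval} fails at the center for small $\eta$. It is consistent with the exponent near $1/2$ that \cite{HZG} observed for unions of two orthonormal bases.

Finally, the criterion is only proved to be sufficient. The argument does not treat the spectral edges, and no effort was made to optimize the powers of $\log n$. It also does not reach bounded $W$ in dimensions $d\ge3$, since both the matrix Freedman inequality and the sum over scales cost logarithms of the volume.

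\begin{thebibliography}{99}

\bibitem{BB} S.~T. Belinschi and H.~Bercovici. Partially defined semigroups relative to multiplicative free convolution. \emph{Int. Math. Res. Not.}, 2005(2):65--101, 2005.

\bibitem{CL} S.~Chatterjee and M.~Ledoux. An observation about submatrices. \emph{Electron. Commun. Probab.}, 14:495--500, 2009.

\bibitem{Drogin} R.~Drogin. Localization of one-dimensional random band matrices. Preprint, 2025.

\bibitem{D3} S.~Dubova, F.~Yang, H.-T. Yau, and J.~Yin. Delocalization of non-mean-field random matrices in dimensions $d\ge3$. Preprint, 2025.

\bibitem{D2} S.~Dubova, K.~Yang, H.-T. Yau, and J.~Yin. Delocalization of two-dimensional random band matrices. Preprint, 2025.

\bibitem{EKYY} L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin. Delocalization and diffusion profile for random band matrices. \emph{Comm. Math. Phys.}, 323:367--416, 2013.

\bibitem{ER} L.~Erd\H{o}s and V.~Riabov. The zigzag strategy for random band matrices. Preprint, 2025.

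\bibitem{Farrell} B.~Farrell. Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. \emph{J. Fourier Anal. Appl.}, 17:733--753, 2011.

\bibitem{HZG} M.~Haikin, R.~Zamir, and M.~Gavish. Random subsets of structured deterministic frames have MANOVA spectra. \emph{Proc. Natl. Acad. Sci. USA}, 114:E5024--E5033, 2017.

\bibitem{Kunisky} D.~Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

\bibitem{KS} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In \emph{Proc. 57th IEEE FOCS}, pages 573--582, 2016.

\bibitem{MM} E.~S. Meckes and M.~W. Meckes. Another observation about operator compressions. arXiv:1001.1954, 2010.

\bibitem{NeuS} P.~Neu and R.~Speicher. Rigorous mean-field model for coherent-potential approximation: Anderson model with free random variables. \emph{J. Stat. Phys.}, 80:1279--1308, 1995.

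\bibitem{NS} A.~Nica and R.~Speicher. On the multiplication of free $N$-tuples of noncommutative random variables. \emph{Amer. J. Math.}, 118:799--837, 1996.

\bibitem{vSW} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{Soven} P.~Soven. Coherent-potential model of substitutional disordered alloys. \emph{Phys. Rev.}, 156:809--813, 1967.

\bibitem{Thouless} D.~J. Thouless. Maximum metallic resistance in thin wires. \emph{Phys. Rev. Lett.}, 39:1167--1169, 1977.

\bibitem{Tropp} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16:262--270, 2011.

\bibitem{Wachter} K.~W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 8:937--957, 1980.

\bibitem{YY} H.-T. Yau and J.~Yin. Delocalization of one-dimensional random band matrices. Preprint, 2025.

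\end{thebibliography}

\end{document}
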